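# Gaussian Process based Passivation of Nonlinear Systems: Exact Passivity and the Optimal Radius of Semi-Passivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how close to passivity a fully actuated second-order system can be brought using $m$ noisy samples of its unknown inverse dynamics. Beckers and Hirche obtained passivity outside a ball with a Gaussian process model and acceleration feedback. We show that, once the model passes an accuracy test, a state feedback that is continuous except at the origin removes this ball with high probability. We then determine the smallest ball attainable with finite gain. Consider Lipschitz plants with $n$ inputs, a Matérn kernel of smoothness $\nu>1$, and non-adaptive training inputs. For large $m$ and $L$, the minimax radius at gain $L$ and confidence $1-\delta$ is of order
$$L^{-1}\big(\log(m/\delta)/m\big)^{\nu/(2\nu+n)}.$$
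The exponent contains $n$, although the model has $3n$ arguments. The lower bound covers every learning method, every differentiable storage function, and every well-posed static feedback that transmits the external input. In the same setting, exact passivity cannot be guaranteed with a continuous closed loop.

## I. Introduction

Passivity is preserved under feedback interconnection, which makes it a natural specification for machines that interact with a poorly known environment. Classical feedback passivation starts from a model of the plant [1]. When the model is learned, some error always remains, and near the equilibrium this error can supply more energy than a linear controller dissipates. The usual guarantee is therefore semi-passivity [2], that is, passivity outside a ball.

Gaussian process regression (GPR) is well suited to this problem because it comes with error bounds. Beckers and Hirche [3] combine a GPR model of the inverse dynamics, evaluated at the measured acceleration, with a PD law. Their main theorem gives strict semi-passivity with radius $\sqrt{(1+c)\bar\Delta/\lambda}$. Here $c$ defines the output, $\lambda$ depends on the gains, and $\bar\Delta$ bounds the model error on the whole $3n$-dimensional domain. Semi-passivity of learned port-Hamiltonian systems is shown in [4].

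Bounded matched errors can be rejected by unit-vector or saturated feedback [5], [6]. Such terms are combined with passivity in [7] and with GPR for Lagrangian tracking in [8], [9]. The works [10], [11] bound the control error in terms of the local data density. Lower bounds on the sample size are known for dynamics exploration [12] and, within a prescribed controller architecture, for the risk of violating a Lyapunov condition [13]. To our knowledge, the best attainable radius of semi-passivity has not been determined.

The contribution of this paper is to strengthen the theorem of [3] in three ways.

1. In the setting of [3], a sufficiently accurate model gives any prescribed radius, including zero, without acceleration feedback (Theorem 1).
2. For Lipschitz plants and smooth kernels, a coarse global model suffices. The radius is then governed by the posterior variance on an $n$-dimensional slice of the domain (Theorem 2).
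3. For Matérn kernels with $\nu>1$ and non-adaptive training inputs, the resulting dependence on sample size, confidence and gain is optimal among well-posed static laws that transmit the external input. The discontinuity used for radius zero is necessary, and its size has optimal order (Theorem 3).

The main step toward the lower bound is Lemma 5. Whatever the storage function, semi-passivity with a small radius forces the acceleration at rest to be almost linear in the external input.

Section II fixes the setting. Section III treats the model error, the passivation and its optimality. An example follows.

## II. Preliminaries

### A. Considered class of systems

We consider
$$\dot x_1=x_2,\qquad \dot x_2=f(x,u),\qquad y=cx_1+x_2, \tag{1}$$
with $x=(x_1,x_2)\in\mathbb R^{2n}$, $u\in\mathbb R^n$, $c>0$, and an unknown continuous $f$. We write $a$ for the acceleration $\dot x_2$. The sets $D_x\subset\mathbb R^{2n}$ and $D_a\subset\mathbb R^n$ are compact neighborhoods of the origin, and $Z=D_x\times D_a$. The external input $v$ ranges over $U=\{v\in\mathbb R^n:|v|\le R\}$ with $R>0$.

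*Notation.* The Euclidean norm is $|\cdot|$, and $\mathcal B_r=\{x:|x|\le r\}$. We put $\bar c=\sqrt{1+c^2}$, so that $|y|\le\bar c|x|$.

### B. Semi-passivity

**Definition 1** (cf. [2], [3]). Let $\mathcal B_r\subset D_x$. A closed loop $\dot x_1=x_2$, $\dot x_2=F(x,v)$ is *semi-passive with radius $r$* if there are a differentiable $V\ge0$ with $V(0)=0$ and a function $h$, nonnegative for $|x|\ge r$, such that
$$\dot V:=\frac{\partial V}{\partial x_1}x_2+\frac{\partial V}{\partial x_2}F(x,v)\le y^\top v-h(x)\quad\text{on }D_x\times U. \tag{2}$$
The property is *strict* if $h>0$ for $|x|>r$. For $r=0$ the closed loop is *passive*.

### C. Gaussian Process Regression

Let $k$ be a continuous kernel with reproducing kernel Hilbert space $\mathcal H$ and norm $\|\cdot\|_k$. A function $\tilde f$ is observed at training inputs $z_1,\dots,z_m\in Z$ through
$$Y_i=\tilde f(z_i)+\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,\sigma^2I_n)\text{ independent},\quad\sigma>0. \tag{3}$$
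Let $G$ be the Gram matrix and $\gamma>0$ the noise parameter of the regression. The posterior mean $\mu$ has components
$$\mu_j=\sum_i\big[(G+\gamma I)^{-1}Y_{:,j}\big]_i\,k(\cdot,z_i).$$

For $\xi\in\mathcal H$, put $\xi_X=(\xi(z_i))_{i\le m}$ and $\alpha_\xi=(G+\gamma I)^{-1}\xi_X$. The posterior variance of the functional $\langle\xi,\cdot\rangle_k$ is
$$s(\xi)^2=\|\xi\|_k^2-\xi_X^\top\alpha_\xi=\Big\|\xi-\sum_i\alpha_{\xi,i}k(\cdot,z_i)\Big\|_k^2+\gamma|\alpha_\xi|^2. \tag{4}$$
By the Woodbury identity, $s(\xi)=\sup\{\langle\xi,\varphi\rangle_k:\|\varphi\|_{\mathcal D}\le1\}$, where
$$\|\varphi\|_{\mathcal D}^2=\|\varphi\|_k^2+\gamma^{-1}\sum_i\varphi(z_i)^2 .$$
For the Matérn kernel of smoothness $\nu$ on $\mathbb R^{3n}$, $\mathcal H$ is the Sobolev space $H^{\nu+3n/2}(\mathbb R^{3n})$, with an equivalent norm [14].

## III. Main Result

As in [3], let $K_p\succ c^2I$ and $K_d$ be symmetric matrices for which
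$$\Lambda=\begin{bmatrix}K_d-cI&\frac c2K_d\\ \frac c2K_d&cK_p\end{bmatrix}$$
has smallest eigenvalue $\lambda>0$. Write $Kx=K_px_1+K_dx_2$.

**Assumption 1.** There is $\rho_0>0$ such that $v-Kx+w\in D_a$ whenever $x\in D_x$, $v\in U$ and $|w|\le4\rho_0$.

**Assumption 2.** There is $g:Z\to\mathbb R^n$ such that, for $(x,a)\in Z$, $f(x,u)=a$ holds if and only if $u=g(x,a)$.

**Assumption 3.** The function $\tilde f(x,a)=g(x,a)-a$ is the restriction to $Z$ of an element of $\mathcal H^n$ of norm at most $B$.

These are the three assumptions of [3], up to the sign of $u$. We have made explicit the compactness of the domain and a margin in Assumption 1, which the argument in [3] also needs.

Let $\hat g(x,a)=a+\mu(x,a)$ and $S_\tau(b)=b/\max\{|b|,\tau\}$. For an amplitude $\rho>0$ and a desired radius $r\ge0$, the control law is
$$u=\hat g(x,a_d),\qquad a_d=v-Kx-w_r(x), \tag{5}$$
where
$$w_r(x)=\rho\,\big(2S_\tau(y)+S_\tau(cx_1)\big),\quad \tau=cr/\bar c,\qquad\text{for } r>0,$$
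$$w_0(x)=\rho\,S_{\lambda|x|^2/\rho}(y)\quad\text{for }x\neq0,\qquad w_0(0)=0 .$$
The model is evaluated at the desired acceleration, so (5) contains no algebraic loop. We have $|w_r|\le3\rho$ and $w_r(0)=0$. The saturation follows [6], and state-dependent boundary layers appear in [15].

The quantitative results use one more assumption.

**Assumption 4.** The sets $D_x$ and $D_a$ are boxes. For a given $\ell\ge2$,
$$|f(x,u)-f(x',u')|\le\ell(|x-x'|+|u-u'|)\quad\text{on }D_x\times\mathbb R^n.$$
The kernel is defined on $\mathbb R^{3n}$, $k(0,0)>0$, and the unit ball of $\mathcal H$ is bounded in $C^{1,\beta}(\mathbb R^{3n})$ for some $\beta\in(0,1]$.

The kernel condition holds for the squared exponential kernel and for Matérn kernels with $\nu>1$. Let $\mathcal F$ be the class of plants satisfying Assumptions 2–4. Positive constants $C,C_i,c_i,\eta_0$ depend only on $n,c,K,Z,R,\rho_0,k,B,\ell,\sigma$ and the number $q$ in Definition 2. The value of $C$ may change from line to line.

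### A. Model error

Let $\bar\Delta$ be any bound with
$$\mathbb P\Big\{\sup_Z|\hat g-g|\le\bar\Delta\Big\}\ge1-\delta. \tag{6}$$
For example, [16, Theorem 3.11], applied to each component, gives
$$\bar\Delta=\Big(B+\sigma\sqrt{n\gamma^{-1}\big(\log\det(I+G/\gamma)+2\log(n/\delta)\big)}\Big)\max_{z\in Z}s(k(\cdot,z)).$$

The first lemma converts this input error into an acceleration error, using only the model. Define
$$\operatorname{sep}_\rho(g)=\min\{|g(x,a)-g(x,b)|:\ x\in D_x,\ a,b\in D_a,\ |a-b|=\rho\}.$$

**Lemma 1.** *Let Assumptions 1–3 hold, $0<\rho\le\rho_0$ and $\sup_Z|\hat g-g|\le\bar\Delta$. If*
$$\operatorname{sep}_\rho(\hat g)>2\bar\Delta, \tag{7}$$
*then $|f(x,\hat g(x,a))-a|\le\rho$ whenever $x\in D_x$ and the closed $\rho$-ball around $a$ lies in $D_a$. Moreover, $\operatorname{sep}_\rho(g)>0$, and (7) holds if $4\bar\Delta<\operatorname{sep}_\rho(g)$.*

*Proof.* The map $g(x,\cdot)$ is continuous and injective. Let $O$ be the open $\rho$-ball around $a$. By invariance of domain, $g(x,O)$ is open, so its boundary lies in $g(x,\partial O)$.

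The closed $\bar\Delta$-ball around $\hat g(x,a)$ is connected and contains $g(x,a)$. By (7), it does not meet $g(x,\partial O)$. Hence it lies in $g(x,O)$. In particular, $\hat g(x,a)=g(x,b)$ for some $b\in O$, and $f(x,\hat g(x,a))=b$.

Compactness and injectivity give $\operatorname{sep}_\rho(g)>0$. Finally, $\operatorname{sep}_\rho(\hat g)\ge\operatorname{sep}_\rho(g)-2\bar\Delta$. ∎

Under Assumption 4, we use two finer quantities:
$$s_0=\sup_{\|\varphi\|_{\mathcal D}\le1}\ \sup_{v\in U}|\varphi(0,v)|,\qquad s_1=\sup_{\|\varphi\|_{\mathcal D}\le1}\ \sup_{z\in Z}|\nabla\varphi(z)|.$$
Thus $s_0$ is the largest posterior standard deviation on the slice $\{0\}\times U$, and $s_1$ is the largest posterior standard deviation of a directional derivative. The next proof uses the separation of bias and noise from [17].

**Lemma 2.** *Let Assumptions 1–4 hold. Let the training inputs be fixed, $0<\delta\le1/4$ and $\gamma=\log(m/\delta)$. With probability at least $1-\delta$, the error $E=\hat g-g$ satisfies*
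$$\sup_{v\in U}|E(0,v)|\le C_1s_0,\qquad \operatorname{Lip}_Z(E)\le C_1(s_0+s_1).$$

*Proof.* For $\xi\in\mathcal H$,
$$\langle\xi,\mu_j-\tilde f_j\rangle_k=\alpha_\xi^\top\epsilon_{:,j}-\Big\langle\xi-\sum_i\alpha_{\xi,i}k(\cdot,z_i),\tilde f_j\Big\rangle_k .$$
By (4), the last term is at most $Bs(\xi)$ in modulus, and $|\alpha_\xi|\le s(\xi)/\sqrt\gamma\le\|\xi\|_k/\sqrt\gamma$.

Consider two families of representers $\xi$: those of the evaluations on $\{0\}\times U$, and those of the first partial derivatives on $Z$. By Assumption 4, they are $\beta$-Hölder in the evaluation point. Each family therefore contains a $1/m$-net in $\mathcal H$ with at most $Cm^{3n/\beta}$ elements.

A Gaussian union bound shows that, with probability at least $1-\delta$, all entries of the noise are at most $C\sqrt\gamma$ in modulus and
$$|\alpha_{\xi'}^\top\epsilon_{:,j}|\le C\sqrt\gamma\,|\alpha_{\xi'}|\le Cs(\xi')$$
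for all $j$ and all net points $\xi'$. If $\|\xi-\xi'\|_k\le1/m$, then on this event $|\alpha_{\xi-\xi'}^\top\epsilon_{:,j}|\le C/\sqrt m$.

Testing the definition of $s_0$ with a multiple of $k(\cdot,0)$, and using $\gamma\ge1$, gives $1/\sqrt m\le Cs_0$. This proves the first bound and bounds the derivative of $E$ by $C(s_0+s_1)$. Since $Z$ is convex, the second bound follows. ∎

The *split design* contains a regular grid of $\lfloor(m/2)^{1/d}\rfloor^d$ points in each of two boxes: $\{0\}\times D_a$ with $d=n$, and $Z$ with $d=3n$. Any remaining points are arbitrary. The following lemma is a sampling inequality in the spirit of [18].

**Lemma 3.** *Let Assumptions 1 and 4 hold with a Matérn kernel, $\nu>1$. For the split design, $\gamma\ge1$ and $m\ge C\gamma$,*
$$s_0\le C(\gamma/m)^{\nu/(2\nu+n)},\qquad s_1\le C(\gamma/m)^{(\nu-1)/(2\nu+3n)}.$$

*Proof.* Let $\|\varphi\|_{\mathcal D}\le1$, $d\in\{n,3n\}$ and $\theta=(\gamma/m)^{1/(2\nu+d)}$. Since $\theta$ is small, every point of the corresponding box lies in a $d$-dimensional cube $\Gamma$ of side $\theta$ inside that box.

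Split $\varphi=\varphi_{\rm lo}+\varphi_{\rm hi}$ in Fourier space at frequency $1/\theta$, and let $J=\lfloor\nu\rfloor$. The Cauchy–Schwarz inequality with the Sobolev weight gives
$$\|\varphi_{\rm hi}\|_\infty+\theta\|\nabla\varphi_{\rm hi}\|_\infty\le C\theta^\nu,\qquad\|D^{J+1}\varphi_{\rm lo}\|_\infty\le C\theta^{\nu-J-1}.$$
The degree-$J$ Taylor polynomial $p$ of $\varphi_{\rm lo}$ at the center of $\Gamma$ therefore satisfies
$$|\varphi-p|+\theta|\nabla(\varphi-p)|\le C\theta^\nu\quad\text{on }\Gamma .$$

For gradients along $\Gamma$, equivalence of norms on polynomials gives $\theta\sup_\Gamma|\nabla p|\le C\sup_\Gamma|p|$. We can thus divide $\Gamma$ into a fixed number of equal subcubes, on each of which $p$ varies by at most $\frac12\sup_\Gamma|p|$.

Since $\theta m^{1/d}$ is large, each subcube contains at least $m\theta^d/C$ training inputs. As $\sum_i\varphi(z_i)^2\le\gamma$, one of them satisfies
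$$\varphi(z_i)^2\le C\gamma/(m\theta^d)=C\theta^{2\nu}.$$
Hence $\sup_\Gamma|p|\le C\theta^\nu$. For $d=n$ this bounds $|\varphi|$ on the slice by $C\theta^\nu$. For $d=3n$ it bounds $|\nabla\varphi|$ on $Z$ by $C\theta^{\nu-1}$. ∎

### B. Passivation

Let $W_\tau\ge0$ be the function with $\nabla W_\tau=S_\tau$ and $W_\tau(0)=0$. We use the storage functions
$$V_0=\tfrac12x_1^\top K_px_1+\tfrac12|x_2|^2+cx_1^\top x_2,\qquad V_r=V_0+\tfrac\rho cW_\tau(cx_1)\quad(r>0).$$
They are positive definite, and $V_0$ is the function used in [3].

**Lemma 4.** *Let $(x,v)\in D_x\times U$ be such that $a_d\in D_a$ and $\zeta=f(x,\hat g(x,a_d))-a_d$ satisfies*
$$|\zeta|\le\rho+\frac{\lambda}{4\bar c}|x|. \tag{8}$$
*Then, at this point, the law (5) gives*
$$\dot V_r\le y^\top v-\frac\lambda2|x|^2+\rho\max\{r-|x|,0\}. \tag{9}$$

*Proof.* The closed loop is $\dot x_2=v-Kx-w_r+\zeta$, so
$$\dot V_0=-\begin{bmatrix}x_2\\x_1\end{bmatrix}^{\!\top}\!\Lambda\begin{bmatrix}x_2\\x_1\end{bmatrix}+y^\top(v+\zeta-w_r)\le y^\top v-\tfrac{3\lambda}4|x|^2+\rho|y|-y^\top w_r .$$
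We use the inequality $b^\top S_\tau(b)\ge|b|-\tau/4$.

For $r=0$ and $x\ne0$, it gives $\rho|y|-y^\top w_0\le\lambda|x|^2/4$, which proves (9). For $r=0$ and $x=0$, both sides of (9) vanish.

For $r>0$, the additional storage contributes $\rho S_\tau(cx_1)^\top x_2$. Since $y-x_2=cx_1$,
$$\begin{aligned}\rho|y|-y^\top w_r+\rho S_\tau(cx_1)^\top x_2&=\rho\big(|y|-2y^\top S_\tau(y)-(cx_1)^\top S_\tau(cx_1)\big)\\&\le\rho\,(\tau-|y|-c|x_1|).\end{aligned}$$
Both $c|x_1|$ and $|x_2|$ are at most $|y|+c|x_1|$, so $|y|+c|x_1|\ge c|x|/\bar c$. The last expression is thus at most $\rho(c/\bar c)(r-|x|)$, and (9) follows. ∎

**Theorem 1.** *Let Assumptions 1–3 and (6) hold. With probability at least $1-\delta$, the following is true for every $\rho\in(0,\rho_0]$ that passes the test (7) and every $r\ge0$ with $\mathcal B_r\subset D_x$.*

*The state feedback (5) satisfies (9) on $D_x\times U$. For $r>0$, it is continuous and renders (1) strictly semi-passive with radius $r$. For $r=0$, it is bounded, continuous for $x\neq0$, and renders (1) strictly passive.*

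*On the same event, the test is passed whenever $\bar\Delta$ is below the positive number $\operatorname{sep}_\rho(g)/4$.*

*Proof.* Work on the event in (6). Since $|w_r|\le3\rho$, Assumption 1 places the closed $\rho$-ball around $a_d$ in $D_a$. Lemma 1 gives $|\zeta|\le\rho$ and the last assertion. Lemma 4 then gives (9). The regularity statements follow from the formula for $w_r$ and the continuity of $\hat g$. ∎

**Remark 1.** At $x=0$, both $\nabla V_0$ and $y$ vanish. Hence (9) also holds along Filippov solutions while they remain in $D_x$. A sublevel set of $V_r$ in the interior of $D_x$ is forward invariant if $|x|>\max\{r,2\bar cR/\lambda\}$ on its boundary, because $\dot V_r<0$ there.

A small radius in Theorem 1 requires a steep feedback near the origin. The next definition measures this cost. It allows acceleration feedback, as used in [3].

**Definition 2.** Fix $q\in(0,1)$. A *law* is a map $u=\pi(x,a,v)$ on $Z\times U$ that is Lipschitz in $a$, with constant $L_a$. For state feedback, $L_a=0$. The law is *admissible* for a plant if

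1. for each $(x,v)\in D_x\times U$, the equation $g(x,a)=\pi(x,a,v)$ has exactly one solution $a=F(x,v)$ in $D_a$;
2. $v^\top F(0,v)\ge qR^2$ whenever $|v|=R$.

Its *gain* is $(1+L_a)\sup_v\operatorname{Lip}F(\cdot,v)$. Its *oscillation* is
$$\omega(r)=(1+L_a)\sup_{|x|\le r,\ v\in U}|F(x,v)-F(0,v)|,$$
and its *jump* is $\lim_{r\downarrow0}\omega(r)$.

**Remark 2.** The second condition says that the external input reaches the plant. It excludes a degenerate solution: since $U$ is bounded, a law that ignores $v$ and achieves $\dot V\le-|x|^2$ for $|x|\ge r>0$ is semi-passive with a large multiple of $V$ as storage.

**Theorem 2.** *Under the hypotheses of Lemma 2, there are constants $c_0,C_0$ with the following property. Suppose $s_0+s_1\le c_0$, and put $\rho=C_0s_0$. With probability at least $1-\delta$, for every $r\ge0$ with $\mathcal B_r\subset D_x$, the law (5) is admissible and satisfies (9) on $D_x\times U$. For $r>0$, its gain is at most $C(1+s_0/r)$. For $r=0$, its jump is at most $Cs_0$.*

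*Proof.* Work on the event of Lemma 2. Put $C_0=2\ell C_1$, and take $c_0$ so small that $\rho\le\min\{\rho_0,(1-q)R\}$. Then $a_d\in D_a$. Comparing $E(x,a_d)$ with $E(0,v)$ gives
$$|\zeta|\le\ell|E(x,a_d)|\le\frac\rho2+\ell C_1c_0\big((1+\|K\|)|x|+3\rho\big).$$
After decreasing $c_0$, this implies both (8) and $|\zeta|\le\rho_0$. Lemma 4 gives (9).

Assumption 1 gives $F=a_d+\zeta\in D_a$, so the first condition of Definition 2 follows from Assumption 2. The second follows from $|F(0,v)-v|\le\rho\le(1-q)R$.

The maps $f$ and $\hat g=g+E$ have Lipschitz constants at most $C$, and $S_\tau$ is $1/\tau$-Lipschitz. Hence the gain is at most $C(1+\rho/r)$ for $r>0$. For $r=0$, we have $|F(x,v)-F(0,v)|\le C(|x|+\rho)$. ∎

### C. Optimality

We say that a law *$\eta$-passivates* a plant if it is admissible and, for some $r>0$ with $\omega(r)\le\eta$, the closed loop is semi-passive with radius $r$. The storage function may depend on the plant and need not be known to the designer.

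The next lemma is a quantitative, non-affine counterpart of the input condition in the nonlinear Kalman–Yakubovich–Popov property [1].

**Lemma 5.** *There are $\eta_0,C_2$ such that, if a law $\eta$-passivates a plant with $\eta\le\eta_0$, then some matrix $Q$ satisfies*
$$|F(0,v)-Qv|\le \frac{C_2\eta}{1+L_a}\qquad\text{for all }v\in U .$$

*Proof.* Put $\phi=F(0,\cdot)$, $\eta'=\eta/(1+L_a)$ and $\Phi=\max_{a\in D_a}|a|$. For a unit vector $e$, let $p_e=\nabla_{x_2}V(re,0)/(cr)$. At the state $(re,0)$, the first term of $\dot V$ vanishes. Thus (2) gives
$$p_e^\top\phi(v)\le e^\top v+\eta'|p_e|\qquad(v\in U). \tag{10}$$

For any $p\ne0$, admissibility gives $p^\top\phi(Rp/|p|)\ge qR|p|$. Using $p=p_e$ in (10) yields $(qR-\eta')|p_e|\le R$. Hence $|p_e|\le2/q$, provided $\eta_0\le qR/2$.

Adding (10) for $e$ and $-e$ gives $(p_e+p_{-e})^\top\phi(v)\le4\eta'/q$. Using $p=p_e+p_{-e}$ now yields $|p_e+p_{-e}|\le4\eta'/(q^2R)$. By (10) for $-e$,
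$$p_e^\top\phi(v)=(p_e+p_{-e})^\top\phi(v)-p_{-e}^\top\phi(v)\ge e^\top v-\Big(\frac{4\Phi}{q^2R}+\frac2q\Big)\eta' .$$

Let $M$ have rows $p_{e_i}^\top$, where $e_1,\dots,e_n$ is the standard basis. The upper and lower bounds give $|M\phi(v)-v|\le C\eta'$ on $U$. For every unit vector $e$ and small $\eta_0$,
$$\Phi|M^\top e|\ge e^\top M\phi(Re)\ge R-C\eta'\ge R/2 .$$
Therefore $M$ is invertible with $\|M^{-1}\|\le2\Phi/R$, and we take $Q=M^{-1}$. ∎

Let $\mathcal G$ be the set of $\tilde f\in\mathcal H^n$ with norm at most $B$ and Lipschitz constant at most $1/2$ on $\mathbb R^{3n}$. By the contraction principle, $a\mapsto a+\tilde f(x,a)$ is then a bijection of $\mathbb R^n$. Its inverse $f(x,\cdot)$ satisfies
$$|f(x,u)-f(x',u')|\le|x-x'|+2|u-u'|.$$
We may thus regard $\mathcal G$ as a subset of $\mathcal F$. Let $\mathcal G_0$ consist of those $\tilde f\in\mathcal G$ with $\tilde f(0,a)=0$ for $|a|\ge qR/2$. Decrease $\eta_0$ so that $C_2\eta_0\le qR/2$.

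**Lemma 6.** *If one law $\eta$-passivates both $\tilde f,\tilde f'\in\mathcal G_0$ and $\eta\le\eta_0$, then*
$$\sup_a|\tilde f(0,a)-\tilde f'(0,a)|\le6C_2\eta .$$

*Proof.* Take $\phi,Q$ and $\phi',Q'$ from Lemma 5, and put $\bar\eta=C_2\eta/(1+L_a)$.

For $|v|=R$, we have $|\phi(v)|\ge qR$, so the two inverse dynamics $g,g'$ agree at $(0,\phi(v))$. Uniqueness in Definition 2 gives $\phi'(v)=\phi(v)$. Hence $|(Q-Q')v|\le2\bar\eta$ on the boundary of $U$, and by linearity on all of $U$. Also $|Qv|\ge qR/2$ for $|v|=R$, so $QU$ contains the ball of radius $qR/2$.

Write a point of this ball as $a=Qv$ with $v\in U$. Then $|\phi(v)-a|\le\bar\eta$ and $|\phi'(v)-a|\le3\bar\eta$. The map $g(0,\cdot)-\pi(0,\cdot,v)$ is $(3/2+L_a)$-Lipschitz and vanishes at $\phi(v)$. The same holds for $g'$ and $\phi'(v)$. Consequently,
$$|g(0,a)-g'(0,a)|\le4(3/2+L_a)\bar\eta\le6C_2\eta .$$
Outside the ball, the difference is zero. ∎

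A *procedure* chooses $m$ training inputs in $Z$, observes (3), and returns a law. It may be randomized, and the success events below are understood to be measurable. It is *non-adaptive* if it chooses all inputs before seeing any label.

Let $r^*(m,L,\delta)$ be the infimum of the radii $r$ for which some non-adaptive procedure has this guarantee: for every plant in $\mathcal F$, with probability at least $1-\delta$, it returns an admissible law of gain at most $L$ whose closed loop is semi-passive with radius $r$. Define $j^*(m,\delta)$ in the same way as the infimum of the jump bounds that can be guaranteed with an admissible law and a passive closed loop.

**Theorem 3.** *Let Assumptions 1–4 hold with a Matérn kernel, $\nu>1$. There is a constant $C$ such that, for $0<\delta\le1/4$, $m\ge C\log(m/\delta)$ and $L\ge C$,*
$$\frac{\varepsilon}{CL}\le r^*(m,L,\delta)\le\frac{C\varepsilon}{L},\qquad \frac\varepsilon C\le j^*(m,\delta)\le C\varepsilon,\qquad \varepsilon=\Big(\frac{\log(m/\delta)}m\Big)^{\frac{\nu}{2\nu+n}}.$$
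*The upper bounds are attained by (5) with the split design. For adaptive procedures, the lower bounds hold with $\log(1/\delta)$ in place of $\log(m/\delta)$ in $\varepsilon$.*

*Moreover, for every $m$ and every procedure, there is a plant in $\mathcal F$ for which the probability of returning an admissible law with a passive closed loop and zero jump is zero. In particular, this excludes a continuous $F$.*

*Proof.* **Upper bounds.** By Lemma 3, the split design gives $s_0\le C\varepsilon$ and $s_0+s_1\le c_0$. Apply Theorem 2 with $r=0$, and with $r$ a sufficiently large constant multiple of $s_0/L$.

**Lower bounds.** We combine Lemma 6 with the testing arguments of [19], [20]. Put $t=\log(m/\delta)$ for non-adaptive procedures and $t=\log(1/\delta)$ for adaptive ones. Let $\theta=(t/m)^{1/(2\nu+n)}$, which is small by the condition on $m$.

Choose $N\ge\max\{8,\theta^{-n}/C\}$ points $a_j$ in the ball of radius $qR/4$, at mutual distances at least $2\theta$. Fix a smooth $\psi$ supported in the open unit ball of $\mathbb R^{3n}$, with $0\le\psi\le\psi(0)=1$. Define
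$$\tilde f^{(j)}(z)=b\,\theta^\nu\,\psi\big((z-(0,a_j))/\theta\big)\,e_1 .$$
By scaling, the Sobolev norm of $\tilde f^{(j)}$ is at most $Cb$, and its Lipschitz constant is at most $Cb\theta^{\nu-1}$. For a small constant $b>0$, these functions lie in $\mathcal G_0$, and $\eta:=b\theta^\nu/(7C_2)\le\eta_0$.

Let $A_j$ be the event that the returned law $\eta$-passivates plant $j$. The bumps have disjoint supports and height $7C_2\eta$, so the $A_j$ are disjoint by Lemma 6. Let $\mathbb P_j$ be the distribution of the experiment under plant $j$, and $\mathbb P_0$ the distribution under $\tilde f=0$. Suppose that $\mathbb P_j(A_j)\ge1-\delta$ for all $j\geq 1$.

Let $m_j$ be the $\mathbb P_0$-expected number of training inputs in the support of bump $j$. Then $\sum_jm_j\le m$, and the chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le \frac{b^2\theta^{2\nu}m_j}{2\sigma^2}.$$
For a non-adaptive procedure, the same bound holds for $\mathrm{KL}(\mathbb P_j\|\mathbb P_0)$. Put
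$$\kappa=\frac{b^2\theta^{2\nu}m}{\sigma^2N}\le Cb^2t. \tag{11}$$
We use the following consequence of data processing:
$$\mathrm{KL}(\mathbb P\|\mathbb P')\ge\mathbb P(A)\log\frac1{\mathbb P'(A)}-\log2. \tag{12}$$

Some $j$ satisfies $m_j/m+\mathbb P_0(A_j)\le2/N$. Applying (12) to $\mathbb P_0,\mathbb P_j$ and the complement of $A_j$ gives
$$\kappa\ge\tfrac34\log(1/\delta)-\log2\ge\tfrac14\log(1/\delta).$$
In the adaptive case, this contradicts (11) for small $b$.

In the non-adaptive case, also apply (12) to $\mathbb P_j,\mathbb P_0,A_j$ and average over $j$. Since $\sum_j\mathbb P_0(A_j)\le1$, Jensen's inequality gives
$$\kappa\ge\tfrac34\log N-\log2\ge\tfrac14\log N.$$
Adding the two estimates, and using that $t\ge\log m$ is large,
$$8\kappa\ge\log(N/\delta)\ge\frac n{2\nu+n}(t-\log t)-C\ge \frac{n\,t}{4(2\nu+n)}.$$
This again contradicts (11) for small $b$.

Hence no procedure $\eta$-passivates every plant with probability $1-\delta$. An admissible law of gain at most $L$ and radius at most $\eta/L$ does $\eta$-passivate its plant. So does an admissible law with a passive closed loop and jump below $\eta$. The lower bounds follow.

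**Zero jump.** Fix one bump $\tilde f\in\mathcal G_0$ as above, and consider the plants $\chi\tilde f$ for $\chi\in[0,1]$. Let $A_\chi$ be the event that the returned law is admissible for plant $\chi$, with a passive closed loop and zero jump.

Such a law $\eta$-passivates that plant for every $\eta>0$. By Lemma 6, the events $A_\chi$ are pairwise disjoint. Thus $\mathbb P_0(A_\chi)=0$ for all but countably many $\chi$. Finitely many Gaussian observations give $\mathbb P_\chi\ll\mathbb P_0$, also under adaptive sampling. Hence $\mathbb P_\chi(A_\chi)=0$ for these $\chi$. Finally, a continuous $F$ has zero jump by compactness. ∎

**Remark 3.** The dissipation estimate in [3] yields the radius $\bar c\bar\Delta/\lambda$, which for small errors is better than the square-root formula stated there. Both involve a uniform error bound on $Z$. The testing argument above, with order $\theta^{-3n}$ bumps spread over $Z$, shows that such a bound cannot decay faster than $m^{-\nu/(2\nu+3n)}$ over $\mathcal F$. At fixed gains, Theorems 2 and 3 therefore improve either guarantee by a power of $m$. For $n=6$ and $\nu=5/2$, the exponent is $5/22$. It is at most $5/46$ for the linear formula and $5/92$ for the stated one.

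For other kernels and designs, $s_0$ is still necessary up to a logarithmic factor, provided the storage function has the form used here and in [3].

**Proposition 1.** *Under the hypotheses of Lemma 2, suppose a procedure with the given training inputs $\eta$-passivates each plant in $\mathcal F$ with probability at least $3/4$, with a storage function satisfying $\nabla_{x_2}V=y$. Then $\eta\ge s_0/(C\sqrt\gamma)$.*

*Proof.* Now $p_e=e$ in (10), so $|F(0,v)-v|\le\eta/(1+L_a)$. For a plant in $\mathcal G$, this implies $|g(0,v)-\pi(0,v,v)|\le3\eta/2$ on $U$.

Choose $\varphi$ and $v_*\in U$ with $\|\varphi\|_{\mathcal D}\le1$ and $\varphi(0,v_*)\ge s_0/2$. For a small constant $b<\sigma$, the plants $0$ and $b\gamma^{-1/2}\varphi\,e_1$ lie in $\mathcal G$. Their experiments have divergence at most $b^2/(2\sigma^2)$. By Pinsker's inequality, their total variation distance is below $1/2$.

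The two success events therefore intersect, so one law works for both plants. Evaluating at $v_*$ gives $bs_0/(2\sqrt\gamma)\le3\eta$. ∎

## Example

We revisit analytically the oscillator of [3],
$$\dot x_2=u^{1/3}-0.1x_2+0.1x_1+0.1x_1^3+1 .$$
The values used there are $c=0.5$, $K_p=1$, $K_d=0.9$, $R=0.1$, $D_x=[-2,2]^2$ and $D_a=[-2.55,4.55]$. The reported error $\bar\Delta=0.045$ leads in [3] to an excluded ball of radius about $0.55$.

This plant is not Lipschitz in $u$, but Lemma 4 applies directly. Take the reported error bound as given. Since $|u^{1/3}-u'^{1/3}|^3\le4|u-u'|$, we have $|\zeta|\le0.18^{1/3}<0.57$ whenever $a_d\in D_a$.

Choose $\rho=0.57$ and $r=0$. Then $|w_0|\le0.57$, so $a_d\in D_a$ whenever $|x_1+0.9x_2|\le1.88$. On this part of $D_x$, the closed loop satisfies
$$\dot V_0\le yv-\tfrac\lambda2|x|^2,\qquad\lambda\approx0.22 .$$
This region contains the whole ball excluded in [3]. The error bound, PD gains and storage function are unchanged, and no acceleration is fed back.

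## Conclusion

A sufficiently accurate Gaussian process model of the inverse dynamics yields strict passivity by a state feedback that is discontinuous only at the origin. For Lipschitz plants with Matérn smoothness $\nu>1$, the best radius under admissible static feedback and non-adaptive sampling has the order of an $n$-dimensional regression error divided by the gain. In that setting, exact passivity requires a jump of the order of the same regression error. A logarithmic gap remains for adaptive sampling, and dynamic controllers are outside the scope of the lower bounds.
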